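# Non-metric scaling of well-spread configurations: minimax rates in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-metric multidimensional scaling asks for the positions of $n$ objects in $\mathbb R^d$, given noisy values of an unknown increasing function of their distances. We study deterministic configurations that fill a fixed convex body evenly down to a scale $\eta$. The link is Lipschitz with a minimal growth rate, and the noise is sub-Gaussian of level $\sigma\le1$. For $d\ge3$, the minimax root-mean-square error is of order $\sigma/\sqrt n+\eta^2$, and we attain it in polynomial time. For $d=2$, the same holds up to a factor $\eta^{-o(1)}$ in the second term. When $\eta\asymp n^{-1/d}$ and $\sigma>0$ is fixed, the parametric rate is therefore attainable exactly when $d\le4$. We also show that the ordering of the distances alone determines such a configuration to root-mean-square error $\eta^2$, with the same extra factor in the plane. The previous bound was of order $\eta$.

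## 1 Introduction

Seriation places $n$ objects on a line so that their dissimilarities grow with their separation. Non-metric multidimensional scaling is the same task in $\mathbb R^d$. It goes back to [Shepard, 1962] and [Kruskal, 1964], and it applies whenever measurements depend monotonically on a hidden distance through an unknown law. Examples include similarity judgments in psychology, signal strengths between sensors, and connection probabilities in latent space networks.

### 1.1 Scaling problem

**Model.** Fix $d\ge2$ and a compact convex set $\Omega\subset\mathbb R^d$ with non-empty interior and diameter $1$. The objects have unknown deterministic positions $x_1,\dots,x_n\in\Omega$. We observe a symmetric matrix $A$ with zero diagonal and entries

$$A_{ij}=F_{ij}+\sigma E_{ij},\qquad F_{ij}=g(|x_i-x_j|),\qquad i<j. \tag{1}$$

The link $g:[0,1]\to[0,1]$ is increasing and unknown, and $\sigma\in[0,1]$. The $E_{ij}$ are independent, centered and sub-Gaussian, with variance proxy at most $1$. Random graphs are covered by letting $A_{ij}$ indicate the absence of an edge.

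**Objective.** Positions can only be recovered up to a similarity $T$, that is, an isometry composed with a dilation. We use the losses

$$L_2(\hat x,x)=\inf_T\Big(\frac1n\sum_i|T\hat x_i-x_i|^2\Big)^{1/2},\qquad L_{\max}(\hat x,x)=\inf_T\max_i|T\hat x_i-x_i|. \tag{2}$$

Our minimax results concern $L_2$.

### 1.2 Main contribution

On the line, [Issartel et al., 2024] proved that an unknown bi-Lipschitz similarity costs nothing: the ordering is recovered in polynomial time, at the rate of a parametric model. Their latent positions are deterministic and only subject to spreading conditions. We ask what becomes of this phenomenon in dimension $d\ge2$, where the natural target is the configuration itself.

Suppose that the points fill $\Omega$ down to a scale $\eta$. Even without noise, the known guarantee is an error of order $\eta$ [Arias-Castro, 2017]. Since $\eta\gtrsim n^{-1/d}$, this is far above $n^{-1/2}$ when $d\ge3$. We show that the true cost of the unknown link is $\eta^2$. For evenly spread configurations (Assumption 2.2) in dimension $d\ge3$, we prove the following.

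1. For links obeying a Lipschitz and a growth condition (Assumption 2.1), the minimax $L_2$ error is of order $\sigma/\sqrt n+\eta^2$.
2. A polynomial-time algorithm attains this rate without knowing $\eta$ or $\sigma$.
3. Without noise, and with no regularity of the link, the ordering of the distances determines the configuration to $L_2$ error of order $\eta^2$, which is optimal. The $L_{\max}$ error is at most of order $\eta^{2-1/d}$.

In the plane, the powers of $\eta$ in the upper bounds carry an extra factor $\exp(C\sqrt{\log(1/\eta)})$.

A change of link can hide a deformation only if the distances realized in different parts of $\Omega$ fail to interleave. On a lattice of mesh $\eta$, the squared distances are multiples of $\eta^2$, which leaves room for a deformation of that size. Our main technical result, Theorem 5.1, shows that the lattice is essentially the worst case: the distances of every well-spread configuration are evenly distributed at all larger scales.

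### 1.3 Related literature

Identifiability from distance comparisons was established by [Kleindessner and von Luxburg, 2014]. It has been extended to unfolding [Arias-Castro et al., 2023] and to the sphere [Coda and Arias-Castro, 2026]. For $\eta$-dense configurations, [Arias-Castro, 2017] obtained an $L_{\max}$ error of order $\eta$ from all comparisons. [Ellenberg and Jain, 2019] determined the optimal exponent on the line and explored higher dimensions numerically.

With noise, [Giraud et al., 2021] and [Issartel et al., 2024] give optimal rates in one-dimensional latent spaces. In higher dimension, [Arias-Castro et al., 2021] use graph distances for compactly supported links. For random points on a manifold and an unknown bi-Lipschitz link, [Fefferman et al., 2025] recover all distances at the rate $n^{-1/(2d+2)}$, up to logarithms. [Huang et al., 2026] go below the spacing $n^{-1/d}$ for random points in large dimension. These two works allow curved spaces and control the maximum error, whereas we treat worst-case Euclidean configurations. [Ganti et al., 2015] estimate a monotone transform of a low-rank matrix, rather than its factors.

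Our algorithm uses known ingredients: the neighborhoods of [Zhang et al., 2017], and the alternation of monotone regression and gradient steps of [Kruskal, 1964]. The analysis of one step adapts the Isotron inequality [Kalai and Sastry, 2009, Kakade et al., 2011].

Theorem 5.1 belongs to the study of distance sets [Falconer, 1985]. It bounds the integral introduced by [Mattila, 1987], which [Iosevich and Rudnev, 2007] considered for well-distributed sets. In the plane, the nearly sharp count of distances for well-spaced sets is due to [Guth et al., 2019]. Our induction is modeled on their argument, which alternates thickening and rescaling. We run it on Mattila's integral instead of families of tubes. This gives the decay in frequency that we need, and has no loss when $d\ge3$.

**Organization.** Section 2 states the minimax rates and Section 3 describes the algorithm. Section 4 treats purely ordinal data. Section 5 presents the two estimates behind these results, and Section 6 discusses limitations. All proofs are in the appendix.

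**Notation.** We write $x_{ij}=x_i-x_j$ and $D(x)=(|x_{ij}|)_{i,j}$. Functions, including squares, act entrywise on matrices. For $v\in(\mathbb R^d)^n$ and an $n\times n$ matrix $M$, we set $\|v\|^2=n^{-1}\sum_i|v_i|^2$ and $\|M\|^2=n^{-2}\sum_{i,j}M_{ij}^2$. The associated inner products are written $\langle\cdot,\cdot\rangle$, and the inner product of $\mathbb R^d$ is written with a dot. Balls $B(z,t)$ are closed, and $B_t=B(0,t)$. The empirical measure of $x$ is $\mu=n^{-1}\sum_i\delta_{x_i}$.

## 2 Result for well-spread configurations

### 2.1 Localization error

**Assumption 2.1** (Regular link). The link belongs to the class $\mathcal G[\alpha,\beta]$, with $\alpha,\beta>0$, of functions $g:[0,1]\to[0,1]$ such that

$$\alpha(t^2-s^2)\le g(t)-g(s)\le\beta(t-s)\qquad\text{for all } s\le t. \tag{3}$$

This covers increasing bi-Lipschitz links. It also covers links that are flat at the origin, such as $1-e^{-t^2}$.

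**Assumption 2.2** (Spreading). For some $\eta,\gamma\in(0,1]$,

$$\mu(B(z,\eta))\ge\gamma\eta^d\ \text{ for all }z\in\Omega,\qquad \mu(B(z,\eta))\le\eta^d/\gamma\ \text{ for all }z\in\mathbb R^d. \tag{4}$$

Nothing is assumed below the scale $\eta$. The points may cluster, coincide, or have arithmetic structure.

With a numerical constant $C_0\ge1$ fixed in Appendix C, define

$$J_\eta=\begin{cases}1&d\ge3,\\ \exp\big(C_0\sqrt{\log(1/\eta)}\big)&d=2,\end{cases}\qquad\qquad \rho=\rho(\eta)=J_\eta^2\,\eta^2. \tag{5}$$

**Theorem 2.1.** *There are tuning parameters and a constant $C$, depending only on $(\Omega,\alpha,\beta,\gamma)$, such that the following holds for all $n$, $\eta$ and $\sigma\le1$. Under Assumptions 2.1 and 2.2, with probability at least $1-n^{-2}$, the output of the polynomial-time algorithm CSK of Section 3 satisfies*

$$L_2(\hat x,x)\le C\Big(\frac{\sigma}{\sqrt n}+\rho(\eta)\Big).$$

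For $d\ge3$ and fixed $\sigma>0$, the parametric rate thus only requires a mesh $\eta\lesssim n^{-1/4}$.

### 2.2 Optimality

**Theorem 2.2.** *Let $\alpha<\min(1,\beta/2)$, and let the $E_{ij}$ be standard Gaussian. There are $\gamma_0,\eta_0,C>0$ depending on $\Omega$, and $c>0$ depending on $(\Omega,\alpha,\beta)$, such that for $\gamma\le\gamma_0$, $Cn^{-1/d}\le\eta\le\eta_0$ and $\sigma\le1$,*

$$\inf_{\hat x}\ \sup_{g,x}\ \mathbb P\Big[L_2(\hat x,x)\ge c\Big(\frac\sigma{\sqrt n}+\eta^2\Big)\Big]\ge\frac12 .$$

*The infimum is over all estimators, and the supremum is over the pairs satisfying Assumptions 2.1 and 2.2.*

At the finest mesh $\eta\asymp n^{-1/d}$, and for fixed $\sigma>0$, the two theorems match in every dimension. The minimax rate is $n^{-1/2}$ for $2\le d\le4$, and $n^{-2/d}$ for $d\ge5$.

## 3 Description of CSK

The procedure, Coarse Search followed by Kruskal steps (CSK), first locates all objects to a small constant accuracy. It then alternates between fitting the link and moving the points. Its tuning parameters are $\delta_1,\delta_2,\delta_3$ and $\beta'$.

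### 3.1 Coarse search

1. Compute $\Gamma_{ij}=\max_{k\ne i,j}\big|n^{-1}\sum_l(A_{il}-A_{jl})A_{kl}\big|$.
2. Select a maximal set of representatives $a$ whose mutual values of $\Gamma$ exceed $\delta_1$. Put $N_a=\{i:\Gamma_{ai}\le\delta_1\}$, and assign to each $i$ a representative $a(i)$ with $i\in N_{a(i)}$.
3. Let $\bar A_{ab}$ be the average of $A$ over $N_a\times N_b$. Minimize $\max_{a,b}|\bar A_{ab}-\tilde g(|z_a-z_b|)|$ over points $z_a$ in a fixed finite $\delta_1$-net of $\Omega$, and over $\tilde g$ in a fixed finite $\delta_1$-net of $\mathcal G[\alpha,\beta]$ for the supremum norm.
4. Let $y^0$ be the configuration $(z_{a(i)})_i$, rescaled to diameter $1$.

If there are more than $\delta_1^{-d-1}$ representatives, or if all the $z_a$ coincide, we stop with an arbitrary output. The size of the search in step 3 is therefore independent of $n$.

### 3.2 Local refinement

The infinitesimal similarities of a configuration $z$ form the linear space

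$$\mathcal S(z)=\{(b+Mz_i)_i:\ b\in\mathbb R^d,\ M+M^\top\in\mathbb R\,\mathrm{Id}\}.$$

Let $\mathcal C$ be the polytope of configurations $y$ such that $y-y^0\perp\mathcal S(y^0)$ and all coordinates of $y-y^0$ lie in $[-\delta_2,\delta_2]$. Put $\alpha'=\alpha/2$. Let $\mathcal G'$ be the convex set of functions $[0,2]\to\mathbb R$ satisfying (3) with constants $(\alpha',\beta')$.

Starting from $y=y^0$, repeat the following $\lceil\log^2n\rceil$ times, and output $\hat x=y$.

1. Fit $\hat g\in\arg\min_{u\in\mathcal G'}\sum_{i\ne j}\big(A_{ij}-u(|y_{ij}|)\big)^2$.
2. Compute $p_i=n^{-1}\sum_{j\ne i}\big(A_{ij}-\hat g(|y_{ij}|)\big)\,y_{ij}$.
3. Replace $y$ by the orthogonal projection of $y+\delta_3p$ onto $\mathcal C$.

In step 1, it suffices to impose (3) between consecutive distances. Steps 1 and 3 are thus convex quadratic programs of polynomial size.

## 4 Beyond regular links: purely ordinal data

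In the noiseless problem, Assumption 2.1 can be dropped. Call $y\in(\mathbb R^d)^n$ an *ordinal embedding* of $x$ if the $y_i$ are not all equal and

$$|x_{ij}|<|x_{kl}|\ \Longrightarrow\ |y_{ij}|\le|y_{kl}|\qquad\text{for all }i,j,k,l. \tag{6}$$

**Theorem 4.1.** *Let $y$ be an ordinal embedding of $x\in\Omega^n$.*

*(a) Under Assumption 2.2, $L_2(y,x)\le C\rho(\eta)$, where $C$ depends on $(\Omega,\gamma)$.*

*(b) If every point of $\Omega$ is within distance $\eta\le1$ of some $x_i$, then $L_{\max}(y,x)\le C\rho(\eta)\,\eta^{-1/d}$, where $C$ depends on $\Omega$.*

*(c) For $(\gamma,\eta,n)$ as in Theorem 2.2, some configuration $x$ satisfying Assumption 2.2 has an ordinal embedding with $L_2(y,x)\ge c\eta^2$.*

The condition $d\ge2$ is essential. On the line, the points $k\eta+\epsilon(k\eta)^2$, $0\le k\le1/\eta$, have the same ordering of distances for all $\epsilon\in(0,\eta)$. An error of order $\eta$ is then unavoidable.

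## 5 Origin of the quadratic law

### 5.1 Distribution of distances

Let $m$ be a finite signed measure, with Fourier transform $\hat m(\xi)=\int e^{-2\pi i\xi\cdot z}dm(z)$. Let $a_m(\xi)$ be the average of $|\hat m|^2$ over the sphere of radius $|\xi|$. This is the Fourier transform of $\nu_m$, the rotation average of the image of $m\otimes m$ under $(z,z')\mapsto z-z'$. The measure $\nu_m$ records the distribution of distances. Put

$$I_m(\lambda)=\int_{\lambda\le|\xi|\le2\lambda}a_m(\xi)^2\,d\xi,\qquad N_\eta(m)^2=\eta^{-d}\sum_Q|m|(Q)^2,$$

where $Q$ ranges over the half-open cubes of the grid $\eta\mathbb Z^d$.

**Theorem 5.1.** *Let $d\ge2$ and $\eta\le1$, and let $m$ be supported in a ball of radius $2$. Then $I_m(\lambda)\le C_d\,b(\lambda)^2N_\eta(m)^4$, where*

$$b(\lambda)^2=\begin{cases}\lambda^{1-d}&1\le\lambda\le\eta^{-1},\\ J_\eta(\lambda\eta^2)^{d-1}&\eta^{-1}<\lambda\le\eta^{-2},\\ J_\eta(\lambda\eta^2)^{d}&\lambda>\eta^{-2}.\end{cases}$$

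Under Assumption 2.2, $N_\eta(\mu)$ is bounded. The distribution of distances therefore has little energy at all frequencies $1\ll\lambda\ll1/\rho$.

*Remark 5.1.* For $d\ge3$, the smoothing of $\nu_\mu$ at scale $\eta^2$ is a probability density with bounded $L^2$ norm. Its support then has volume bounded below, so there are at least $c\eta^{-2}$ distinct distances. For $\eta\asymp n^{-1/d}$, this is the order $n^{2/d}$ of the lattice.

### 5.2 Rigidity

A displacement $v$ changes the squared distances by $2\Delta_v$ to first order, where $(\Delta_v)_{ij}=v_{ij}\cdot x_{ij}$. A change of link can only imitate this if $\Delta_v$ is close to a function of $D(x)$.

Call $x$ *$\eta$-spread* if it satisfies (4) and its points are within distance $\eta$ of $\Omega$.

**Proposition 5.2.** *There are $\eta_0,C>0$, depending on $(\Omega,\gamma)$, such that the following holds for $\eta\le\eta_0$ and every $\eta$-spread $x$. If $\operatorname{dist}(v,\mathcal S(x))\ge\|v\|/2$ and $\phi:[0,\infty)\to\mathbb R$ is $L$-Lipschitz, then*

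$$\|v\|\le C\big(\|\Delta_v-\phi(D(x))\|+L\rho\big).$$

## 6 Discussion

The error caused by an unknown link is linear in the mesh on the line, and essentially quadratic in higher dimension. At the finest mesh, the noise hides it up to dimension four.

Several questions remain. We have not determined the optimal $L_{\max}$ rate: without noise, its exponent lies between $2-1/d$ and $2$. We do not know the exact subpolynomial factor in the plane. Links that vary from row to row would call for a version of Theorem 5.1 in which distances are measured from a common point. Finally, some of our constants come from compactness arguments and are not explicit. The coarse search also has a large cost, although one that does not grow with $n$.

## A Preliminaries

The constants $c,C$ depend on $(\Omega,\gamma)$, and on $(\alpha,\beta)$ when a link is involved. Both losses are at most $1$, so we may assume that $\eta$ is small when proving upper bounds. By (4), $1/n\le\eta^d/\gamma\le C\rho$. In particular, $n$ is then large.

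Covering arguments give the following facts for an $\eta$-spread configuration.

**(P1)** We have $\mu(B(z,t))\asymp t^d$ for $z\in\Omega$ and $\eta\le t\le1$. Slabs and spherical shells of width $t\ge\eta$ have mass at most $Ct$. Moving each point by at most a small $\delta$ gives a $2(\eta+\delta)$-spread configuration, with $\gamma$ replaced by $c\gamma$.

**(P2)** By the bound on slabs, any half of the points has covariance at least $c\,\mathrm{Id}$. Hence, within distance $1$ of $\Omega$, an affine map is bounded by $C$ times its root-mean-square over those points.

**(P3)** We have $v\perp\mathcal S(z)$ if and only if $\sum v_i=0$ and $\sum v_iz_i^\top$ is symmetric with zero trace. Suppose that $\max_i|y_i-x_i|\le\tau$, with $\tau$ small. Apply to either configuration the isometry minimizing $\|y-x\|$. This makes the centroids equal and the cross-covariance symmetric. By (P2), the maximum distance is still $O(\tau)$, and it remains so after a dilation of ratio $1+O(\tau)$ about the centroid.

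The next lemma is a version of the uniqueness results of [Kleindessner and von Luxburg, 2014] and [Arias-Castro, 2017].

**Lemma A.1.** *For every $\tau>0$ there is $\epsilon>0$ with the following property. Let $x\in\Omega^n$ be $\epsilon$-dense in $\Omega$, and let $y$ have diameter $1$. Assume that $|x_{ij}|+\epsilon<|x_{kl}|$ implies $|y_{ij}|\le|y_{kl}|$. Then $\max_i|y_i-Tx_i|\le\tau$ for some isometry $T$.*

*Proof.* Fix $i,j$ and put $t=|x_{ij}|+\epsilon$. There are at least $ct^{-d}$ points of $x$ at mutual distances exceeding $t$. Their images are $|y_{ij}|$-separated in a set of diameter $1$. Hence $|y_{ij}|\le C(|x_{ij}|+\epsilon)$.

Take counterexamples with $\epsilon\to0$. After translations and extraction, the Arzelà–Ascoli argument gives a Lipschitz map $T:\Omega\to\mathbb R^d$ with $\max_i|y_i-Tx_i|\to0$. This map has an image of diameter $1$ and satisfies (6). By convexity, any pair can be shortened slightly within $\Omega$, so by continuity $T$ sends equal distances to equal distances. Thus $|Tz-Tz'|^2=\Phi(z-z')$ for a radial function $\Phi$.

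For $f\in C_c^\infty(\operatorname{int}\Omega)$ with $\int f=0$, the function $\Phi*f(z)=-2\,Tz\cdot\int fT+\text{const}$ is smooth. The vectors $\int fT$ span the directions of the affine hull of $T(\Omega)$, so $T$ is smooth in the interior. The length $|DT(z)e|$ depends neither on $z$ nor on the unit vector $e$. So $T$ is a multiple of a local isometry, hence a similarity. Its ratio is $1$ because the diameters agree, which is a contradiction. ∎

## B Proof of Theorem 2.1

In this appendix, matrix norms and inner products only involve off-diagonal entries. We set $E_{ii}=0$ and $\varepsilon=\sigma/\sqrt n+\rho$. Note that (3) forces $2\alpha\le\beta$.

### B.1 Control of the noise

**Lemma B.1.** *With probability at least $1-n^{-2}$:*

*(i) $\|E\|_{\mathrm{op}}\le C\sqrt n$. Consequently $|\langle E,M\rangle|\le C\|M\|/\sqrt n$ for all $M$ with zero diagonal and rank at most $2d+4$.*

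*(ii) $\big|n^{-1}\sum_l(A_{il}A_{kl}-F_{il}F_{kl})\big|\le C\sqrt{\log(n)/n}$ for all $i\ne k$.*

*(iii) For every $y$ of diameter at most $3$ with $\|y-x\|\le1$, and every $1$-Lipschitz $u$,*

$$|\langle E,u(D(y))\rangle|\le\frac C{\sqrt n}\Big(\|u(D(y))\|+\|y-x\|+\frac1n\Big).$$

*Proof.* Parts (i) and (ii) are the standard operator norm bound and Bernstein's inequality [Vershynin, 2018, Corollary 4.4.8 and Theorem 2.8.1].

For (iii), the operator norm bound handles the mean value of $u(D(y))$, so we may assume that $|u|\le3$ on $[0,3]$. For dyadic $\delta\in[1/n,4]$, consider the matrices $u(D(y))$ with $\|u(D(y))\|\le\delta$ and $\|y-x\|\le\delta$. We have $\|D(y)-D(y')\|\le2\|y-y'\|$. The metric entropy of this set at radius $r\le\delta$ is therefore at most $H(r)=nd\log(C\delta/r)+C/r$.

The increments of $M\mapsto\langle E,M\rangle$ are sub-Gaussian with parameter $C\|M-M'\|/n$. By Dudley's inequality [Vershynin, 2018, Theorem 8.1.6], with probability at least $1-Ce^{-n}$ the supremum over this set is at most

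$$\frac Cn\Big(\int_0^\delta\sqrt{H(r)}\,dr+\delta\sqrt n\Big)\le\frac Cn\big(\delta\sqrt n+\sqrt\delta\big)\le\frac{C\delta}{\sqrt n}.$$

A union bound over $\delta$ concludes. ∎

The rest of the proof is deterministic on this event.

### B.2 Error of the coarse search

**Lemma B.2.** *Given $\delta_2$, if $\delta_1$ and then $\eta$ are small enough, $\mathcal C$ contains an image $x^*$ of $x$ under a similarity of ratio $s\in[0.9,1.1]$.*

*Proof.* Write $t=|x_{ij}|$. By Lemma B.1(ii), $\Gamma_{ij}\le\beta t+o(1)$ as $\eta\to0$.

Conversely, $F_{jl}-F_{il}\ge\alpha t^2/2$ whenever $|x_{il}|\le t/4$. By (P1), $n^{-1}\sum_l(F_{il}-F_{jl})^2\ge ct^{d+4}$ for $t\ge4\eta$. In the definition of $\Gamma_{ij}$, take $x_k$ within $C\eta$ of $x_i$, then within $C\eta$ of $x_j$, and subtract. This gives $\Gamma_{ij}\ge ct^{d+4}-o(1)$.

It follows that there are at most $C\delta_1^{-d}$ representatives. Each $N_a$ has at least $c\delta_1^dn$ elements, and diameter at most $r=C\delta_1^{1/(d+4)}$. By Lemma B.1(i), $|\bar A_{a(i)a(j)}-F_{ij}|\le Cr$.

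The true link and positions fit $\bar A$ to accuracy $Cr$, so the minimizer does too. Hence $|\tilde g(|z_{a(i)}-z_{a(j)}|)-F_{ij}|\le Cr$ for all $i,j$. By (3), $|x_{ij}|+C\sqrt r<|x_{kl}|$ then implies $|y^0_{ij}|<|y^0_{kl}|$.

By Lemma A.1, an isometric copy of $x$ is uniformly as close to $y^0$ as we wish. Align it as in (P3), choosing the dilation so that the trace condition for $x^*-y^0\perp\mathcal S(y^0)$ holds. ∎

Put $g^*(t)=g(t/s)$ on $[0,s]$ and $g^*(t)=g(1)+\alpha'(t^2-s^2)$ on $[s,2]$. This function satisfies (3) with constants $(\alpha',2\beta)$. Moreover $F=g^*(D_*)$, where $D_*=D(x^*)$.

### B.3 Analysis of one refinement step

Fix $y\in\mathcal C$, and let $\hat g$ and $p$ be computed from $y$. Set

$$v=x^*-y,\quad D=D(y),\quad \hat F=\hat g(D),\quad R=F-\hat F,\quad \hat R=R+\sigma E,\quad U=\hat F-g^*(D).$$

Let $V_{ij}=|v_{ij}|^2$, so that $\|V\|\le C\delta_2\|v\|$. Below, $C$ does not depend on $\beta'$, whereas $C'$ may. We take $\beta'\ge4\beta$.

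**Step 1: size of the residual.** Since $\hat F$ is the projection of $A$ onto a convex set,

$$\langle\hat R,u(D)-\hat F\rangle\le0\qquad\text{for all }u\in\mathcal G'. \tag{7}$$

Taking $u=g^*$ gives $\|U\|^2\le\langle A-g^*(D),U\rangle$.

We have $\|F-g^*(D)\|\le4\beta\|v\|$. Apply Lemma B.1(iii) to the image of $y$ under the similarity that maps $x^*$ to $x$. This gives $\sigma|\langle E,U\rangle|\le C'\varepsilon(\|U\|+\|v\|+\varepsilon)$. Therefore

$$\|U\|+\|R\|\le C\|v\|+C'\varepsilon,\qquad \langle\hat R,U\rangle\le C\|v\|^2+C'\varepsilon^2. \tag{8}$$

**Step 2: the residual detects the error.** Define $\hat h$ by $\hat h(\hat g(t))=t^2$, extended by constants outside the range of $\hat g$. It is $(1/\alpha')$-Lipschitz. The function $\phi(t)=t^2-\hat h(g^*(t))$ is bounded and $C$-Lipschitz on $[0,2]$, and we extend it by a constant. With $\Delta_v$ computed at $x^*$,

$$2\Delta_v-V-\phi(D_*)=D_*^2-D^2-\phi(D_*)=\hat h(F)-\hat h(\hat F).$$

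Let $\chi$ be $0$ on $[0,\tau]$, $1$ on $[2\tau,\infty)$, and linear in between. On pairs with $|x^*_{ij}|\le2\tau$, we have $|(\Delta_v)_{ij}|\le2\tau|v_{ij}|$. Hence

$$\|2\Delta_v-(\chi\phi)(D_*)\|\le C(\tau+\delta_2)\|v\|+C\|R\,\mathbf 1_{D_*\ge\tau}\|.$$

By (P2), each unit vector of $\mathcal S(x^*)$ is within $C\delta_2$ of $\mathcal S(y^0)$. Since $v\perp\mathcal S(y^0)$, we get $\operatorname{dist}(v,\mathcal S(x^*))\ge\|v\|/2$. Proposition 5.2 also holds for the similar copy $x^*$. For a small constant $\tau$, and $\delta_2$ small enough, it yields

$$\|v\|\le C\|R\,\mathbf 1_{D_*\ge\tau}\|+C\rho. \tag{9}$$

**Step 3: the residual points towards the truth.** Define $h$ by $h(g^*(t))=t^2$, extended with slope $1/\alpha'$ outside the range of $g^*$. It is increasing and $(1/\alpha')$-Lipschitz.

Put $Z=h(F)-h(\hat F)$. Entrywise, $Z$ has the sign of $R$ and $|Z|\le|R|/\alpha'$. Where $D_*\ge\tau$, we also have $|Z|\ge\tau|R|/(2\beta)$. By (9),

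$$\langle R,Z\rangle\ge c_1\|v\|^2-C\rho^2,$$

with $c_1>0$ independent of $\beta'$ and $\delta_2$.

Write $Z=(D_*^2-D^2)+(D^2-h(\hat F))$. The first term has rank at most $2d+4$, and the second is a $C'$-Lipschitz function of $D$. Lemma B.1 and (8) give $\sigma|\langle E,Z\rangle|\le C'\varepsilon(\|v\|+\varepsilon)$.

The map $\mathrm{id}-\alpha'h$ is nondecreasing and $1$-Lipschitz. So the function

$$u_1(t)=\alpha't^2+\hat g(t)-\alpha'h(\hat g(t))$$

satisfies (3) with constants $(\alpha',\beta'+\beta)$. With $\theta=2\beta/\beta'$, the mixture $(1-\theta)u_1+\theta g^*$ belongs to $\mathcal G'$. Inserting it in (7) gives

$$(1-\theta)\alpha'\,\langle\hat R,D^2-h(\hat F)\rangle\le\theta\langle\hat R,U\rangle .$$

Combine these estimates with (8), and take $\beta'$ large. We obtain

$$\langle\hat R,D_*^2-D^2\rangle=\langle\hat R,Z\rangle-\langle\hat R,D^2-h(\hat F)\rangle\ge\frac{c_1}2\|v\|^2-C'\varepsilon^2.$$

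**Step 4: contraction.** By the symmetry of $\hat R$,

$$\langle p,v\rangle=\tfrac14\langle\hat R,D_*^2-D^2-V\rangle .$$

The matrix $V$ has rank at most $d+2$, so $|\langle\hat R,V\rangle|\le C\delta_2\|v\|(\|v\|+C'\varepsilon)$. For $\delta_2$ small, this leaves $\langle p,v\rangle\ge c\|v\|^2-C'\varepsilon^2$. Also,

$$\|p\|\le C\|R\|+C\sigma\|E\|_{\mathrm{op}}/n\le C\|v\|+C'\varepsilon.$$

Projection onto $\mathcal C$ does not increase the distance to $x^*$. The next iterate thus has squared error at most

$$\|v-\delta_3p\|^2\le(1-2c\delta_3+C\delta_3^2)\|v\|^2+C'\varepsilon^2 .$$

For $\delta_3$ small, this is a contraction. After $\lceil\log^2n\rceil$ steps, $\|\hat x-x^*\|\le C'\varepsilon+1/n$. Since $1/n\le C\rho$, Theorem 2.1 follows. ∎

## C Proof of Theorem 5.1

Here the constants depend only on $d$. After a translation and a dilation, we may assume that $m$ is carried by $[0,1)^d$. At the cost of constants, we may also assume that $W=1/\eta$ and $\lambda$ are powers of $2$. Define

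$$\mathcal E(W)=\sup\Big\{\int_{|\xi|\le3W^2}a_m^2\ :\ m\text{ carried by }[0,1)^d,\ N_{1/W}(m)\le1\Big\}.$$

By the Cauchy–Schwarz inequality, $N_{1/W'}(m)\le N_{1/W}(m)$ for dyadic $W'\le W$. In particular $|\hat m|\le N_{1/W}(m)$, so $\mathcal E(W)\le CW^{2d}$. We prove two inequalities which, combined, bound $\mathcal E$ recursively.

### C.1 Localization

**Lemma C.1.** *Let $N_{1/W}(m)\le1$ and $W\le\lambda\le W^2$, and put $P=W^2/\lambda$. Then $I_m(\lambda)\le CP^{1-d}\,\mathcal E(W/P)$.*

*Proof.* Note that $1\le P\le W\le\lambda$. Cut the annulus $\lambda\le|\xi|\le2\lambda$ into spherical shells $\Sigma$ of width $P$. Let $\Sigma'$ and $\Sigma''$ be the neighborhoods of $\Sigma$ of radii $1/4$ and $P/2$.

Fix a real Schwartz function $\chi$ with $\chi\ge1$ on $[0,1]^d$ and $\hat\chi$ supported in $B_{1/4}$. Write $m=\chi m'$, so that $|m'|\le|m|$. Then $|\hat m|^2\le C\,\mathbf 1_{B_{1/4}}*|\hat m'|^2$. Integrating over one sphere, and then over $\Sigma$, gives

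$$\sup_\Sigma a_m\le C\lambda^{1-d}\int_{\Sigma'}|\hat m'|^2,\qquad\int_\Sigma a_m\le C\int_{\Sigma'}|\hat m'|^2. \tag{10}$$

Cut $[0,1)^d$ into cubes $Q$ of side $1/P$, with lower corners $c_Q$. Put $\chi_Q=\chi(P(\cdot-c_Q))$, and write $m'|_Q=\chi_Qm_Q$. Define $f_Q$ by $\hat f_Q=\hat m_Q\mathbf 1_{\Sigma''}$.

Since $\hat\chi_Q$ is supported in $B_{P/4}$, the transforms of $m'$ and of $\sum_Q\chi_Qf_Q$ agree on $\Sigma'$. Since $\sum_Q\chi_Q^2\le C$, Plancherel's identity and the Cauchy–Schwarz inequality give

$$\int_{\Sigma'}|\hat m'|^2\le C\sum_Q\|f_Q\|_{L^2}^2=C\int_{\Sigma''}\sum_Qa_{m_Q}.$$

Multiply the two bounds in (10), and use $|\Sigma''|\le CP\lambda^{d-1}$. This yields

$$\int_\Sigma a_m^2\le C\lambda^{1-d}\Big(\int_{\Sigma''}\sum_Qa_{m_Q}\Big)^2\le CP\int_{\Sigma''}\Big(\sum_Qa_{m_Q}\Big)^2.$$

The sets $\Sigma''$ have bounded overlap and lie in $B_{3\lambda}$. Summing over the shells,

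$$I_m(\lambda)^{1/2}\le CP^{1/2}\sum_Q\|a_{m_Q}\|_{L^2(B_{3\lambda})}.$$

Let $\tilde m_Q$ be the image of $m_Q$ under $z\mapsto P(z-c_Q)$. Because $\lambda/P=(W/P)^2$,

$$\|a_{m_Q}\|_{L^2(B_{3\lambda})}=P^{d/2}\|a_{\tilde m_Q}\|_{L^2(B_{3\lambda/P})}\le P^{d/2}\,\mathcal E(W/P)^{1/2}N_{P/W}(\tilde m_Q)^2 .$$

Finally, $\sum_QN_{P/W}(\tilde m_Q)^2\le P^{-d}N_{1/W}(m)^2$. Hence $I_m(\lambda)^{1/2}\le CP^{(1-d)/2}\mathcal E(W/P)^{1/2}$. ∎

For $\lambda\le W$, apply the lemma with $W$ replaced by $\lambda$. This gives

$$I_m(\lambda)\le C\lambda^{1-d}\mathcal E(1)\le C\lambda^{1-d}, \tag{11}$$

which is the first case of the theorem.

### C.2 Thickening

Let $\nu=\nu_{|m|}$ and $e(s)=s^{-d}\int\nu(B(u,s))\,d\nu(u)$. Then

$$c\int_{|\xi|\le3/s}a_m^2\ \le\ e(s)\ \le\ C\int_{|\xi|\le1/s}a_{|m|}^2. \tag{12}$$

Both bounds come from the identity

$$s^{-d}\iint k\Big(\frac{u-u'}s\Big)d\nu_m(u)\,d\nu_m(u')=\int\hat k(s\xi)\,a_m(\xi)^2\,d\xi.$$

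For the first, take a smooth $k\ge0$ supported in $B_1$, with $\hat k\ge0$ everywhere and $\hat k\ge c$ on $B_3$, and use $|\nu_m|\le\nu$. For the second, replace $m$ by $|m|$ and take a Schwartz function $k\ge\mathbf 1_{B_1}$ with $\hat k$ supported in $B_1$.

**Lemma C.2.** *If $N_{1/W}(m)\le1$ and $2\le K\le W$, then $e(W^{-2})\le C+CKe(KW^{-2})$.*

*Proof.* Put $s=W^{-2}$. If $|u|\ge Ks$, the ball $B(u,Ks)$ contains $cK^{d-1}$ disjoint rotated copies of $B(u,s)$. By rotation invariance, $\nu(B(u,s))\le CK^{1-d}\nu(B(u,Ks))$. These points $u$ contribute at most $CKe(Ks)$ to $e(s)$.

The other points contribute at most $s^{-d}\nu(B_{2/W})^2$. This is bounded, because $\nu(B_{2/W})\le CW^{-d}N_{1/W}(m)^2$. ∎

### C.3 Closing the recursion

Let $\mathcal E^*(W)$ be the maximum of $\mathcal E(W')$ over dyadic $W'\le W$. For dyadic $K\in[2,W]$, combine (12) and Lemma C.2 with (11) and Lemma C.1 applied to $|m|$. This gives

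$$\mathcal E(W)\le CK\Big(1+\sum_{K\le P\le W}P^{1-d}\mathcal E(W/P)\Big),$$

where the sum is over dyadic $P$. Using the trivial bound for $W'<K$, we obtain a constant $C_1\ge1$ such that

$$\mathcal E^*(W)\le C_1K^{2d}+C_1K^{2-d}\,\mathcal E^*(W/K).$$

If $d\ge3$, fix $K$ with $C_1K^{2-d}\le1/2$. Then $\mathcal E^*$ is bounded.

If $d=2$, iteration gives $\mathcal E^*(W)\le K^4(2C_1)^{1+\log W/\log K}$. Choosing $\log K\asymp\sqrt{\log W}$ gives $\mathcal E^*(W)\le C\exp(C_0\sqrt{\log W})$, which defines $C_0$.

In both cases $\mathcal E^*(W)\le CJ_\eta$, and Lemma C.1 yields the second case of the theorem. For $\lambda>W^2$, (12) gives

$$I_m(\lambda)\le Ce(1/\lambda)\le C(\lambda\eta^2)^de(\eta^2)\le C(\lambda\eta^2)^d\mathcal E(W).\qquad∎$$

## D Proof of Proposition 5.2

Fix a radial Schwartz function $\psi$ with $\hat\psi=1$ on $B_1$ and $\hat\psi=0$ outside $B_2$. For a radial integrable $L$-Lipschitz function $\Phi$ and dyadic $\lambda$, put

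$$\Phi_{\le\lambda}=\Phi*\lambda^d\psi(\lambda\,\cdot),\qquad\Phi_\lambda=\Phi_{\le2\lambda}-\Phi_{\le\lambda}.$$

The Lipschitz bound and (4) give, respectively,

$$\|\Phi-\Phi_{\le\lambda}\|_{L^\infty}\le CL/\lambda,\qquad\big\||\Phi_{\le\lambda}|*\mu\big\|_{L^\infty}\le C\|\Phi\|_{L^1}\quad(\lambda\le2/\eta). \tag{13}$$

By (4) again, $N_\eta(f\mu)\le C\|f\|_{L^2(\mu)}$. Since $\hat\Phi_\lambda$ is radial,

$$\Big|\iint\Phi_\lambda(z-z')f'(z)f(z')\,d\mu(z)\,d\mu(z')\Big|\le\int|\hat\Phi_\lambda|\,a_{f\mu}^{1/2}a_{f'\mu}^{1/2}.$$

Hölder's inequality and Theorem 5.1 then show that

$$\|\Phi_\lambda*(f\mu)\|_{L^2(\mu)}\le Cb(\lambda)\|\Phi_\lambda\|_{L^2}\|f\|_{L^2(\mu)}. \tag{14}$$

### D.1 Two comparison lemmas

**Lemma D.1.** *Fix $R<1$, on which the constants may depend. Let $\mu'$ be the restriction of $\mu$ to a set of mass at least $1-c_R$, where $c_R>0$ is small enough. For every radial $L$-Lipschitz $\Phi$ and every $s\ge\eta^2$,*

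$$\big|\{z\in B_R:|\Phi(z)|>2Ls\}\big|\le C\nu_{\mu'}\{|\Phi|>Ls\}+C\big(\eta+J_\eta(\eta^2/s)^{d-1}\big)\mathbf 1_{s<4\eta}. \tag{15}$$

*In particular, $\|\Phi\|_{L^1(B_R)}\le C\int|\Phi|\,d\nu_\mu+CL\rho$.*

*Proof.* Let $k$ be a smooth radial probability density, supported in $B_1$ and positive on $B_{1/2}$. Put $k_s=s^{-d}k(\cdot/s)$.

By (4), $\mu*\mathbf 1_{B_\eta}\ge\gamma\eta^d\mathbf 1_\Omega$. So $\nu_\mu*k_{4\eta}$ dominates a constant times the rotation average of $\mathbf 1_\Omega*\mathbf 1_{-\Omega}$. This average is continuous and positive on $B_R$. Passing from $\mu$ to $\mu'$ lowers $\nu_\mu*k_{4\eta}$ by at most $Cc_R$. Hence $\nu_{\mu'}*k_{4\eta}\ge2c$ on $B_R$.

For $\eta^2\le s<4\eta$, we have $|\hat k(s\xi)-\hat k(4\eta\xi)|\le C\min\big(\eta|\xi|,(1+s|\xi|)^{-d}\big)$. Summing Theorem 5.1 over dyadic frequencies gives

$$\|\nu_{\mu'}*(k_s-k_{4\eta})\|_{L^2}^2\le C\big(\eta+J_\eta(\eta^2/s)^{d-1}\big).$$

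Put $s'=\min(s,4\eta)$. By Chebyshev's inequality, $\nu_{\mu'}*k_{s'}\ge c$ on $B_R$, outside a set whose volume is bounded by the last term of (15). On the other hand, the integral of $\nu_{\mu'}*k_{s'}$ over $\{|\Phi|>2Ls\}$ is at most $\nu_{\mu'}\{|\Phi|>Ls\}$. This proves (15).

For the last claim, take $\mu'=\mu$ and integrate in $s$, bounding the volume by $|B_R|$ when $s<\eta^2$. ∎

**Lemma D.2.** *For every radial integrable $L$-Lipschitz $\Phi\ge0$, we have $\|\Phi*\mu\|_{L^2(\mu)}\le C(\|\Phi\|_{L^1}+L\rho)$.*

*Proof.* By (13), the frequencies below $1/\eta$ contribute at most $C\|\Phi\|_{L^1}$, and those above $\eta^{-2}$ at most $CL\eta^2$. In between,

$$\|\Phi_\lambda\|_{L^2}^2\le\|\Phi_\lambda\|_{L^\infty}\|\Phi_\lambda\|_{L^1}\le CL\|\Phi\|_{L^1}/\lambda.$$

By (14), these frequencies contribute at most

$$C(L\|\Phi\|_{L^1})^{1/2}\sum_{\eta^{-1}<\lambda\le\eta^{-2}}J_\eta^{1/2}\,\eta\,(\lambda\eta^2)^{(d-2)/2}\le C(L\rho\,\|\Phi\|_{L^1})^{1/2}.\qquad∎$$

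### D.2 Compactness argument

Suppose that the proposition fails. Then there is a sequence of instances with

$$\eta\to0,\quad\|v\|=1,\quad\operatorname{dist}(v,\mathcal S(x))\ge\tfrac12,\quad\|\Delta_v-\phi(D(x))\|\to0,\quad L\rho\to0.$$

We may assume that $L\ge1$, and we pass to subsequences freely.

Put $\Phi(z)=\phi(|z|)$. Since $\|\Delta_v\|\le C$, we have $\int\Phi^2d\nu_\mu\le C$, and hence $\sup_{B_1}|\Phi|\le CL$. By Lemma D.1, $\Phi$ is bounded in $L^1(B_R)$ for each $R<1$. So it converges vaguely, on the open unit ball, to a rotation-invariant measure $\Phi_\infty$.

Define the weights

$$\omega(x_i)=\int_\Omega\frac{\mathbf 1\{|x_i-z|\le\eta\}}{\mu(B(z,\eta))}\,dz\le C.$$

They satisfy $\int f\omega\,d\mu=\int_\Omega f+O(\eta\operatorname{Lip}f)$ for every Lipschitz $f$. For $f\in C_c^\infty(\operatorname{int}\Omega)$, put $T_f\Phi=\Phi*(f\omega\mu)$.

**Step 1: $\|T_f\Phi-\Phi_\infty*f\|_{L^2(\mu)}\to0$.** For small $\eta$, the distances from the $x_i$ to the support of $f$ are at most some $R<1$. Let $\chi$ be a smooth radial cutoff, equal to $1$ near $B_R$ and compactly supported in the open unit ball. Then $T_f\Phi=T_f(\chi\Phi)$ at the points $x_i$.

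Fix a dyadic $\Lambda$ and put $M=\Lambda^{1/4}$. Write $\chi\Phi=\Phi'+\Phi''$, where $\Phi'$ is $\chi$ times the truncation of $\Phi$ to $[-M,M]$. Both terms are radial and $CL$-Lipschitz.

We have $\int|\Phi''|\,d\nu_\mu\le C/M$, so Lemma D.1 gives $\|\Phi''\|_{L^1}\le C/M+o(1)$. By Lemma D.2 and (13),

$$\|T_f(\Phi''-\Phi''_{\le\Lambda})\|_{L^2(\mu)}\le C/M+o(1).$$

For the other term, $\|\Phi'\|_{L^2}\le CM$. Choose a dyadic $\lambda_1\asymp(L/\rho)^{1/2}$, so that $\lambda_1\rho\to0$ and $L/\lambda_1\to0$. For $\lambda\le\lambda_1$, we have $b(\lambda)\le\lambda^{-1/2}+(\lambda\rho)^{1/2}$. By (13) and (14),

$$\|T_f(\Phi'-\Phi'_{\le\Lambda})\|_{L^2(\mu)}\le CM\sum_{\Lambda\le\lambda<\lambda_1}b(\lambda)+CL/\lambda_1\le CM\Lambda^{-1/2}+o(1).$$

Thus $T_f\Phi$ is within $C\Lambda^{-1/4}+o(1)$ of $T_f((\chi\Phi)_{\le\Lambda})$ in $L^2(\mu)$.

For fixed $\Lambda$, the functions $(\chi\Phi)_{\le\Lambda}$ are uniformly Lipschitz and converge locally uniformly. Hence $T_f((\chi\Phi)_{\le\Lambda})$ converges locally uniformly to $(\chi\Phi_\infty)_{\le\Lambda}*f$. As $\Lambda\to\infty$, this tends uniformly to $(\chi\Phi_\infty)*f$, which equals $\Phi_\infty*f$ near $\Omega$. Step 1 follows.

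**Step 2: identification of the limit.** By Step 1 and the hypothesis,

$$\frac1n\sum_j(v_{ij}\cdot x_{ij})\,f(x_j)\,\omega(x_j)=(\Phi_\infty*f)(x_i)+o(1)\quad\text{in }L^2(\mu). \tag{16}$$

The function $\Phi_\infty*f$ is smooth near $\Omega$.

Choose $f$ with $\int f=0$ and $\int zf(z)\,dz$ equal to the $k$-th basis vector. The left side of (16) is then minus the $k$-th coordinate of $v_i$, plus an affine function of $x_i$ with bounded coefficients, plus $o(1)$. So there is a smooth vector field $w$ with $\|v-(w(x_i))_i\|\to0$.

Now pass to the limit in (16) for an arbitrary $f$. For $z\in\operatorname{int}\Omega$, we obtain

$$(w(z)-w(z'))\cdot(z-z')=\Phi_\infty(z-z'),$$

as distributions in $z'\in\operatorname{int}\Omega$. Near the origin, $\Phi_\infty$ is therefore a smooth radial function. Expanding at $z'=z$ shows that $e\cdot Dw(z)e$ equals the same constant $\kappa$ for all $z$ and all unit vectors $e$.

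The field $w(z)-\kappa z$ thus has an antisymmetric derivative on a connected open set, which forces it to be affine. Hence $(w(x_i))_i\in\mathcal S(x)$. This contradicts $\operatorname{dist}(v,\mathcal S(x))\ge1/2$. ∎

## E Proof of Theorem 4.1

We first prove both upper bounds under Assumption 2.2. Part (c) is proved in Appendix F.

**Reduction to a Lipschitz function.** By Lemma A.1 and (P3), we may replace $y$ by a similar copy with the following properties. It has the same centroid and total variance as $x$, their cross-covariance is symmetric, and $\delta=\max_i|y_i-x_i|$ tends to $0$ with $\eta$.

Put $v=y-x$, $\bar x=(x+y)/2$, $\bar\eta=2(\eta+\delta)$ and $\bar\rho=\rho(\bar\eta)$. Then $v\perp\mathcal S(\bar x)$, and $\bar x$ is $\bar\eta$-spread by (P1).

By (6), $(|x_{ij}|^2-|x_{kl}|^2)(|y_{ij}|^2-|y_{kl}|^2)\ge0$. As in [Minty, 1962], it follows that

$$|y_{ij}|^2-|x_{ij}|^2=q(|y_{ij}|^2+|x_{ij}|^2)$$

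for a $1$-Lipschitz function $q$. The left side equals $2v_{ij}\cdot\bar x_{ij}$, and the argument of $q$ equals $2|\bar x_{ij}|^2+|v_{ij}|^2/2$. With the $4$-Lipschitz function $\phi(t)=q(2\min(t,2)^2)/2$, we get

$$\big|v_{ij}\cdot\bar x_{ij}-\phi(|\bar x_{ij}|)\big|\le\delta^2\le\bar\eta^2\qquad\text{for all }i,j. \tag{17}$$

Proposition 5.2 gives $\|v\|\le C\bar\rho$.

**Maximum error.** Let $s=K\bar\rho\,\bar\eta^{-1/d}$ for a large constant $K$. For small $\bar\eta$, we have $\bar\eta^2\le s\le\bar\eta$. Call $j$ *good* if $|v_j|\le s$. All but a fraction $C/K^2$ of the indices are good. By (17), $|\phi(|\bar x_{jk}|)|\le5s$ when $j$ and $k$ are good.

Fix a ball $B(z_0,4r)\subset\Omega$. Apply (15) to the good points of $\bar x$, with $R=1-r/4$, $L=4$, and $2s$ in place of $s$. The first term vanishes. So the set $\{z\in B_R:|\phi(|z|)|>16s\}$ has volume at most

$$G=C\big(\bar\eta+J_{\bar\eta}(\bar\eta^2/s)^{d-1}\big).$$

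Since $\phi$ is $4$-Lipschitz, the set of $t\in[r,1-r/2]$ with $|\phi(t)|>20s$ is covered by $CG/s$ intervals of length $2s$.

Fix $i$. By (P1), each of these intervals contains at most a fraction $C\bar\eta$ of the distances from $\bar x_i$. Together they contain a fraction at most $CG\bar\eta/s\le C/K$.

If $v_i\ne0$, put $e=v_i/|v_i|$. On one of the two balls $B(z_0\pm2re,r)$, we have $|e\cdot(\bar x_i-z)|\ge r$. That ball contains a fixed fraction of the points, and their distances to $\bar x_i$ lie in $[r,1-r/2]$. For $K$ large, it therefore contains a good $\bar x_j$ with $|\phi(|\bar x_{ij}|)|\le20s$. Then (17) gives $r|v_i|\le Cs$.

We have shown that $\delta\le C\bar\rho\,\bar\eta^{-1/d}$. For small $\bar\eta$, this is at most $\bar\eta/4=(\eta+\delta)/2$. Hence $\delta\le\eta$ and $\bar\eta\le4\eta$. Both upper bounds follow under Assumption 2.2.

**Dense configurations.** If $x$ is only $\eta$-dense, let $N$ index a maximal $\eta$-separated subset. For every $i$, the subconfiguration indexed by $N\cup\{i\}$ is $2\eta$-spread, with $\gamma$ depending only on $\Omega$. The restriction of $y$ to $N$ is not constant, since otherwise (6) would make $y$ constant.

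So there are similarities $T_i$ with maximum error at most $\epsilon=C\rho\,\eta^{-1/d}$ on $N\cup\{i\}$. The map $T_1T_i^{-1}$ moves each point $T_iy_j$, $j\in N$, by at most $2\epsilon$. By (P2), it moves $T_iy_i$ by at most $C\epsilon$. Thus $T_1$ has maximum error at most $C\epsilon$ on the whole configuration. ∎

## F Proof of Theorem 2.2

Assume that $0\in\Omega$. Let $\zeta=c\eta$, with $c$ small in terms of $\Omega$. Consider the sites $z\in\zeta\mathbb Z^d$ with $B(z,\zeta)\subset\Omega$. Their number is of order $\eta^{-d}$, and is at most $n$ because $\eta\ge Cn^{-1/d}$. By convexity, they are $\eta/2$-dense in $\Omega$.

Distribute the objects over these sites as evenly as possible, and call the result $(z_i)$. Every configuration with $\max_i|x_i-z_i|\le\zeta$ satisfies Assumption 2.2, with a constant $\gamma_0$ depending on $\Omega$.

For two such configurations and any $\hat x$,

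$$L_2(x,x')\le C\big(L_2(\hat x,x)+L_2(\hat x,x')\big). \tag{18}$$

Indeed, if $T\hat x$ and $T'\hat x$ are close to $x$ and $x'$, then $T'T^{-1}$ has bounded ratio by (P2). We prove the two terms of the lower bound separately.

**The term $\eta^2$.** Choose $\theta\in(0,1)$ so small that $a=\alpha/(1-\theta)$ satisfies $a(1+\theta)\le\min(1,\beta/2)$. Obtain $x$ and $x'$ by multiplying the first coordinates of the $z_i$ by $(1+\zeta^2/2)^{1/2}$ and $(1+(1+\theta)\zeta^2/2)^{1/2}$, respectively. For each pair there are an integer $k$ and $u\in[0,1]$ with

$$|x_{ij}|^2=\zeta^2(k+u/2),\qquad|x'_{ij}|^2=\zeta^2\big(k+(1+\theta)u/2\big).$$

Let $\varphi$ be the piecewise linear map that fixes the multiples of $\zeta^2$, with slope $1+\theta$ on the first half of each interval between them and slope $1-\theta$ on the second half. Then $|x'_{ij}|^2=\varphi(|x_{ij}|^2)$.

The links $t\mapsto a\varphi(t^2)$ for $x$ and $t\mapsto at^2$ for $x'$ both belong to $\mathcal G[\alpha,\beta]$. They produce the same matrix $F$.

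On the other hand, $x'$ is the image of $x$ under a linear map whose extreme singular values differ by at least $c\theta\zeta^2$. By (P2), $L_2(x,x')\ge c\eta^2$. By (18), any estimator has error at least $c\eta^2$, with probability at least $1/2$, under one of the two models. Since $x$ is an ordinal embedding of $x'$, this also proves Theorem 4.1(c).

**The term $\sigma/\sqrt n$.** Let $\sigma>0$, take $g(t)=\alpha t^2$, and put $\epsilon=c_2\sigma/\sqrt n$. For $c_2$ small, $\epsilon\le\zeta$. For $w\in\{0,1\}^{\lfloor n/2\rfloor}$, move $z_i$ by $\epsilon w_i$ along the first axis when $i\le n/2$, and leave the other points fixed.

The Varshamov–Gilbert lemma provides $e^{cn}$ such configurations at mutual distances $\|x-x'\|\ge c\epsilon$. If a similarity $T$ satisfies $\|Tx-x'\|\le\epsilon'$, then (P2), applied to the fixed points, shows that $T$ moves every point of $\Omega$ by at most $C\epsilon'$. Hence $L_2(x,x')\ge c\epsilon$ as well.

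The Kullback–Leibler divergence between any two of these models is at most $Cn^2\epsilon^2/\sigma^2=Cc_2^2n$. For $c_2$ small, Fano's inequality [Tsybakov, 2009, Chapter 2] shows that no test identifies the configuration with probability above $1/2$ under every model. Together with (18), this completes the proof. ∎

## References

[Arias-Castro, 2017] Arias-Castro, E. Some theory for ordinal embedding. *Bernoulli*, 23(3).

[Arias-Castro et al., 2023] Arias-Castro, E., Berenfeld, C., and Kane, D. Theoretical foundations of ordinal multidimensional scaling, including internal and external unfolding. arXiv:2310.00211.

[Arias-Castro et al., 2021] Arias-Castro, E., Channarond, A., Pelletier, B., and Verzelen, N. On the estimation of latent distances using graph distances. *Electronic Journal of Statistics*, 15(1).

[Coda and Arias-Castro, 2026] Coda, E. and Arias-Castro, E. Theoretical foundations of ordinal spherical multidimensional scaling. arXiv:2609.07852.

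[Ellenberg and Jain, 2019] Ellenberg, J. S. and Jain, L. Convergence rates for ordinal embedding. arXiv:1904.12994.

[Falconer, 1985] Falconer, K. J. On the Hausdorff dimensions of distance sets. *Mathematika*, 32.

[Fefferman et al., 2025] Fefferman, C., Marty, J., and Ren, K. Recovering geodesic distances from noisy observations. arXiv:2511.13025.

[Ganti et al., 2015] Ganti, R., Balzano, L., and Willett, R. Matrix completion under monotonic single index models. *Advances in Neural Information Processing Systems*.

[Giraud et al., 2021] Giraud, C., Issartel, Y., and Verzelen, N. Localization in 1D non-parametric latent space models from pairwise affinities. arXiv:2108.03098.

[Guth et al., 2019] Guth, L., Solomon, N., and Wang, H. Incidence estimates for well spaced tubes. *Geometric and Functional Analysis*, 29.

[Huang et al., 2026] Huang, H., Jiradilok, P., and Mossel, E. Denoising distances beyond the volumetric barrier. arXiv:2604.00432.

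[Iosevich and Rudnev, 2007] Iosevich, A. and Rudnev, M. On distance measures for well-distributed sets. *Discrete & Computational Geometry*, 38.

[Issartel et al., 2024] Issartel, Y., Giraud, C., and Verzelen, N. Minimax optimal seriation in polynomial time. arXiv:2405.08747.

[Kakade et al., 2011] Kakade, S., Kalai, A. T., Kanade, V., and Shamir, O. Efficient learning of generalized linear and single index models with isotonic regression. *Advances in Neural Information Processing Systems*.

[Kalai and Sastry, 2009] Kalai, A. T. and Sastry, R. The Isotron algorithm: high-dimensional isotonic regression. *Conference on Learning Theory*.

[Kleindessner and von Luxburg, 2014] Kleindessner, M. and von Luxburg, U. Uniqueness of ordinal embedding. *Conference on Learning Theory*.

[Kruskal, 1964] Kruskal, J. B. Nonmetric multidimensional scaling: a numerical method. *Psychometrika*, 29.

[Mattila, 1987] Mattila, P. Spherical averages of Fourier transforms of measures with finite energy; dimensions of intersections and distance sets. *Mathematika*, 34.

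[Minty, 1962] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29.

[Shepard, 1962] Shepard, R. N. The analysis of proximities: multidimensional scaling with an unknown distance function. *Psychometrika*, 27.

[Tsybakov, 2009] Tsybakov, A. B. *Introduction to Nonparametric Estimation*. Springer.

[Vershynin, 2018] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press.

[Zhang et al., 2017] Zhang, Y., Levina, E., and Zhu, J. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 104(4).
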